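# Minimax Crossover Designs for Principally Stratified Treatment Effects with Absorbent Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a trial must determine how a treatment effect varies with a biomarker that is observed only after treatment, and only if an absorbent endpoint has not yet occurred. Treating the event-free controls at closeout identifies this effect, and efficient estimators are known for that design. We ask what the best design is and how much it can learn. We allow all adaptive rules for deciding whom to treat and when, arbitrary time-varying covariates, a budget on crossovers, and bounded violations of the crossover assumption.

For a discrete biomarker we determine the minimax error over all designs and estimators, for every sample size and every law of the untreated history. Our bounds agree to within a factor of $\sqrt2$ when the crossover assumption holds. They are attained by treating subjects when an early-warning alarm changes level.

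Without covariates, no design with $n$ subjects and untreated risk $p\le1/2$ is worth more than the biomarkers of $np^2/\{4(1-p)\}$ untreated cases. This is less than one case when $n=30{,}000$ and $p=1\%$. With a good warning, the alarm design is worth a constant fraction of all cases, even where closeout is asymptotically no better than guessing. For a continuous biomarker we obtain the minimax rate for the whole efficacy curve over all designs. This rate shows when a baseline predictor of the biomarker suffices, when crossover suffices, and when both are needed.

## 1 Introduction

Suppose that one wants to know how the efficacy of a vaccine depends on the immune response it induces. This is a principally stratified effect (Frangakis and Rubin, 2002; Gilbert and Hudgens, 2008). It involves the responses that infected placebo recipients would have had if vaccinated. When the endpoint is absorbent (Nason and Follmann, 2010), these responses can never be measured. Follmann (2006) proposed two remedies: record a baseline predictor of the response, or vaccinate the uninfected placebo recipients at closeout. Luedtke and Wu (2017) gave the nonparametric theory of the closeout design, with an efficient estimator for discrete biomarkers and a kernel-smoothed version for continuous ones.

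Less is known about which trial to run. Follmann (2006) compared his two proposals by simulation in a parametric model. Huang et al. (2013) optimized two-phase sampling for a pseudo-score estimator, and Gabriel and Follmann (2016) studied further augmentations. Gilbert et al. (2018) gave sensitivity analyses for trials with no augmentation, and Fintzi and Follmann (2021) used placebo crossover to study durability. To our knowledge, no earlier result bounds what all crossover designs can achieve. Armstrong (2022) gives efficiency bounds over general adaptive assignment rules, but these are asymptotic at a fixed distribution and do not involve the timing of treatment.

Fixed-distribution asymptotics are a poor guide here. The closeout estimator recovers a probability of order $p$ as the difference of two probabilities of order one. The influence function of Luedtke and Wu (2017) shows that its relative error is typically of order $(np^2)^{-1/2}$, and $np^2$ is small even in large vaccine trials.

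In this work we solve the design problem in finite samples. Theorem 1 gives the minimax error for a discrete biomarker, and Theorem 2 describes the design that attains it. Theorem 5 gives the minimax rate for the efficacy curve, with constants that do not depend on the event rate, the covariate process, the budget or the drift. The optimal designs can improve on closeout by an unbounded factor.

Several of our tools are classical. Comparing a linear estimator with a hardest one-dimensional submodel follows Donoho (1994), and our duality is in the spirit of Elfving (1952). Sampling one term of a telescoping sum is the device of Rhee and Glynn (2015). The lower bound combines the weighted van Trees inequality of Gill and Levit (1995) with the beta prior of Hodges and Lehmann (1950).

**Organization of Manuscript.** Section 2 defines the designs and the model. Section 3 treats discrete biomarkers, and Section 4 draws the consequences for rare endpoints. Section 5 treats continuous biomarkers. Section 6 evaluates the bounds for a large trial, and Section 7 discusses limitations. Appendices A and B contain the proofs.

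## 2 Notation and Crossover Designs

Visits occur at times $t=0,\dots,\ell$, where $\ell\ge1$. Let $H_t$ be everything that would be recorded by visit $t$ on a subject left untreated. It takes values in any standard Borel space and includes $H_{t-1}$.

Let $T\in\{1,\dots,\ell+1\}$ be the first visit at which the subject can no longer be treated, with $T=\ell+1$ for those who complete the study. Whether $T\le t$ is determined by $H_t$. Write $H\equiv H_T$ for the complete untreated history, set $H_t=H$ for $t\ge T$, and let $P_H$ be the law of $H$.

The untreated endpoint $Y_0$ is any binary function of $H$ with $p\equiv P(Y_0=1)>0$. This allows competing events, and endpoints restricted to one strain or time window. We call the endpoint *standard* if $Y_0=1\{T\le \ell\}$.

For $t<T$, let $S^{(t)}$ be the biomarker under treatment at visit $t$. As in Luedtke and Wu (2017), it is measured immediately. Let $S_1\equiv S^{(0)}$, and let $Y_1$ be the endpoint under treatment at baseline. These counterfactual data are i.i.d. over $n$ subjects.

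A **design** starts from a random seed and all baseline data, with every subject open at visit 0. At each step it uses everything seen so far to select an open subject, say one at visit $t$, and one of two actions:

- *Treat.* This reveals $S^{(t)}$, together with $Y_1$ if $t=0$, and closes the subject.
- *Wait.* This reveals $H_{t+1}$, and closes the subject if $T=t+1$.

The expected number of subjects treated after baseline must be at most $bn$ under every law in the model, where $b\in(0,1]$. A small $b$ preserves controls for long-term follow-up, and $b=1$ is no constraint. The class includes closeout of all or some controls, staggered crossover, matching and response-adaptive allocation.

Fix a value $s_1^\star$ of a discrete biomarker with at least two levels. The principally stratified relative risk is $P(Y_1=1,S_1=s_1^\star)/\theta$, where
$$\theta\equiv P(Y_0=1,S_1=s_1^\star).$$
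The numerator is an ordinary proportion among subjects treated at baseline, so we focus on $\theta$. We make one assumption, in which $\kappa_0,\dots,\kappa_{\ell-1}\ge0$ are given constants with sum $\kappa\le1$.

**(A1)** Whenever $t+1<T$,
$$2\,\big|P(S^{(t+1)}=s_1^\star\mid H)-P(S^{(t)}=s_1^\star\mid H)\big|\le\kappa_t .$$

For a standard endpoint with $\ell=1$, $H=(H_0,Y_0)$ and $\kappa=0$, this is the crossover assumption of Luedtke and Wu (2017) at $s_1^\star$, and $\theta$ is their $\Psi_1-\Psi_3$. A positive $\kappa$ lets the biomarker drift over time.

Let $\mathcal M$ consist of all laws that satisfy (A1) and have $H\sim P_H$. We study
$$R_n\equiv\inf_{\text{designs}}\ \inf_{\hat\theta}\ \sup_{\mathcal M}\ \big\{E(\hat\theta-\theta)^2\big\}^{1/2}.$$

Throughout, $\sum_t$ runs over $0\le t<T$. We set $0/0=0$, and $x/0=\infty$ for $x>0$.

## 3 Design and Estimation for a Discrete Biomarker

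### 3.1 Motivation

Call a process *adapted* if its value at time $t$ is a function of $H_t$. An **alarm** is an adapted process $\alpha$ with values in $[0,1]$. Its increments are $a_t\equiv(\alpha_t-\alpha_{t-1})1\{t<T\}$, where $\alpha_{-1}=0$. For any sequence $G_t$ with $G_T=0$, summation by parts gives
$$\sum_t a_tG_t-Y_0G_0=\sum_t(\alpha_t-Y_0)(G_t-G_{t+1}).\tag{1}$$

Take $G_t=2P(S^{(t)}=s_1^\star\mid H)-1$ for $t<T$, so that $\theta=p/2+E[Y_0G_0]/2$. Then $|G_t-G_{t+1}|\le c_t$, where
$$c_t\equiv\kappa_t\ \text{ for }t<T-1,\qquad c_{T-1}\equiv1,\qquad c_t\equiv0\ \text{ for } t\ge T.$$
By (1), $E\sum_ta_tG_t$ differs from $E[Y_0G_0]$ by at most
$$L(\alpha)\equiv E\sum_tc_t\,|\alpha_t-Y_0|.$$
An alarm is therefore charged for being wrong at the subject's last available visit. When there is drift, it is also charged for being wrong earlier.

The quantity $E\sum_ta_tG_t$ can be estimated without bias by treating each subject at most once, at a random visit. A **schedule** is a nonnegative adapted process $\mu$ that vanishes for $t\ge T$ and satisfies
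$$\sum_t\mu_t\le1,\qquad E\sum_{t\ge1}\mu_t\le b.$$
The variance is controlled by
$$Q(\alpha,\mu)\equiv E\sum_t\frac{a_t^2}{\mu_t},\qquad N(\alpha)\equiv\inf_\mu Q(\alpha,\mu)^{1/2}.$$
For real $m>0$, define
$$\Delta(m)\equiv\inf_\alpha\big\{L(\alpha)^2+N(\alpha)^2/m\big\}^{1/2}.$$
This is a convex optimization problem. The only distribution it involves is $P_H$, so it requires no biomarker data.

### 3.2 Presentation of the design and estimator

**Algorithm 1.** The input is an alarm $\alpha$ and a schedule $\mu$ with $Q(\alpha,\mu)<\infty$.

1. For each subject, draw an independent uniform variable $U$. Treat at the first visit $\rho<T$ with $\mu_0+\dots+\mu_\rho\ge U$, if there is one.
2. Give a treated subject the weight $\xi=a_\rho/\mu_\rho$, and any other subject the weight $\xi=0$.
3. Return
$$\hat\theta=\frac p2+\frac1n\sum_{i=1}^n\xi_i\Big(1\{S_i^{(\rho_i)}=s_1^\star\}-\frac12\Big).$$

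Our first result shows that no design and estimator, however adaptive or nonlinear, can do much better.

**Theorem 1 (Minimax error over all designs).** *For every $n$, $P_H$, endpoint, budget and drift bound,*
$$\frac1{2(1+\kappa)}\inf_\alpha\max\Big\{L(\alpha),\frac{N(\alpha)}{\sqrt n}\Big\}\ \le\ R_n\ \le\ \frac12\Delta(n).$$
*Algorithm 1 has mean squared error at most $\{L(\alpha)^2+Q(\alpha,\mu)/n\}/4$ throughout $\mathcal M$. The two bounds on $R_n$ differ by a factor of at most $\sqrt2\,(1+\kappa)$.*

### 3.3 Form of the optimal design

For a stopping time $\tau$ with values in $\{0,\dots,\ell-1,\infty\}$, let
$$\operatorname{miss}(\tau)\equiv P(Y_0=1,\tau\ge T),\qquad q(\tau)\equiv P(\tau<T).$$
These are the probability of an unwarned case and the probability of a warning.

**Theorem 2.**

1. *Given an alarm, set $Z_{\ell+1}=0$ and $Z_t=|a_t|+E[Z_{t+1}^2\mid H_t]^{1/2}$. If $b=1$, then $N(\alpha)^2=EZ_0^2$. This is attained by treating a still untreated subject at visit $t$ with probability $|a_t|/Z_t$. For general $b$, with $D=E\sum_{t\ge1}|a_t|$,*
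$$\max\{EZ_0^2,\,D^2/b\}\le N(\alpha)^2\le EZ_0^2+D^2/b.$$
2. *For every alarm $\alpha$ there is a $\{0,1\}$-valued alarm $\bar\alpha$ with $L(\bar\alpha)\le4L(\alpha)$ and $N(\bar\alpha)\le4N(\alpha)$.*
3. *For a standard endpoint with $\kappa=0$ and $b=1$,*
$$\tfrac12\Delta(m)\le\inf_\tau\big\{\operatorname{miss}(\tau)^2+q(\tau)/m\big\}^{1/2}\le2\Delta(m).$$

Part 3 corresponds to a simple trial, which we call the *$\tau$-design*. Wait until a subject is warned at time $\tau$, then toss a fair coin. Either treat at once, or treat at closeout if the subject is still event-free. For every covariate process, some $\tau$-design is minimax up to a universal constant.

Follmann's closeout design is the case $\tau=0$. Randomizing the contacts of a case to immediate or delayed vaccination, as in the ring trial of Henao-Restrepo et al. (2015), has the form of a $\tau$-design, although it was introduced for a different purpose.

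The choice of $\tau$ does not require prior knowledge of $P_H$.

**Proposition 3.** *In the setting of part 3, let $\tau_1,\dots,\tau_J$ be given and let $n=2m$. Follow $m$ subjects without treatment, and choose the $\tau_j$ that minimizes the empirical version of $\operatorname{miss}(\tau_j)+\sqrt{q(\tau_j)/m}$. Run that $\tau$-design on the other $m$ subjects, and let $\hat\theta$ be their average of $\xi\,1\{S^{(\rho)}=s_1^\star\}$. There is a universal constant $C$ such that, for every $P_H$,*
$$\sup_{\mathcal M}\{E(\hat\theta-\theta)^2\}^{1/2}\le C\Big[\min_j\big\{\operatorname{miss}(\tau_j)+\sqrt{q(\tau_j)/n}\big\}+\frac{\log(2J)}n\Big].$$

## 4 Rare Endpoints

The ratio $\theta/p$ is the fraction of untreated cases that belong to the stratum. If $S_1$ could be observed on $k$ untreated cases, the minimax root mean squared error for this fraction would be $1/(2+2\sqrt k)$ (Hodges and Lehmann, 1950). We therefore define the *case equivalent* $k_n$ of the best crossover trial by
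$$R_n/p=1/(2+2\sqrt{k_n}).$$
We say that there are *no covariates* if $H_t$ is nonrandom on $\{t<T\}$ for each $t<\ell$.

**Corollary 4.** *Let the endpoint be standard. In parts 1 to 3, let $\kappa=0$ and $b=1$.*

1. *If there are no covariates and $p\le1/2$, then $k_n\le np^2/\{4(1-p)\}$.*
2. *If $P(Y_0=1\mid H_t)\le\lambda$ whenever $t<T$, then $k_n\le np\lambda$.*
3. *If $\operatorname{miss}(\tau)=0$ and $P(Y_0=1\mid\tau<T)=\lambda$, then the $\tau$-design estimates $\theta/p$ with root mean squared error at most $(4+np\lambda)^{-1/2}$. For closeout, $\lambda=p$.*
4. *If $P(T=t+1\mid H_t)\le\kappa_tP(Y_0=0\mid H_t)$ whenever $t<\min(T,\ell)$, then $R_n/p\ge1/\{2(1+\kappa)\}$ for every $n$.*

Drift and budgets can only increase $R_n$, so parts 1 and 2 persist for all $\kappa$ and $b$.

Without covariates, parts 1 and 3 give $k_n\sim np^2/4$ as $p\to0$ and $np^2\to\infty$. A balanced closeout trial with $e=np/2$ expected placebo cases is then worth $e^2/n$ of them, and no adaptive or staggered design improves even the constant.

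Now suppose that $H_0$ is constant, and that every case is preceded by a later warning with a fixed predictive value $\lambda$. The $\tau$-design has error of order $(np)^{-1/2}$ for $\theta/p$, as if the biomarkers of the cases were observed. A design that treats only at visits $0$ and $\ell$ is a design for the history coarsened to those two visits, so it is subject to part 1. If $np\to\infty$ and $np^2\to0$, the $\tau$-design is therefore uniformly consistent. Every closeout design, with any estimator, then has limiting worst-case error at least $1/2$, which is the error of guessing.

This gain is hidden if one insists on unbiasedness. When the endpoint has positive conditional probability in every interval, $L(\alpha)=0$ forces $\alpha_t=1\{t<\ell\}$ for $t<T$, which is the closeout alarm.

Part 4 shows how accurate the crossover assumption must be. Once the drift is as large as the hazard, no sample size and no design improves materially on guessing.

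## 5 Continuous Biomarker

### 5.1 Algorithm and Theoretical Guarantees

Now let the biomarker take values in $\mathbb R^d$. The baseline data also include a prediction $W\in\mathbb R^d$ of the biomarker, with accuracy $\sigma\in(0,1]$. The value $\sigma=1$ represents the absence of a useful predictor.

For $y=0,1$, write $p\,g_y$ for the density of the measure $P(Y_y=1,S_1\in\cdot\,)$. The relative risk curve is $\mathrm{RR}=g_1/g_0$, and the efficacy curve is $1-\mathrm{RR}$. Let $\mathcal M^c$ consist of all laws with $H\sim P_H$ that satisfy (A2) to (A4) of Section 5.2. In particular, $g_0$ and $g_1$ have smoothness $\beta>0$ with bound $\Lambda$. Our target is the unsmoothed curve, with minimax risk
$$R_n^c\equiv\inf_{\text{designs}}\ \inf_{\widehat{\mathrm{RR}}}\ \sup_{\mathcal M^c}\ E\int_{[0,1]^d}\big|\widehat{\mathrm{RR}}(s)-\mathrm{RR}(s)\big|\,ds.$$

Let $K$ be a Lipschitz kernel supported on $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Set $K_h(x)=h^{-d}K(x/h)$ and
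$$\phi_s(w,x)\equiv K_h(x-s)-K_h(w-s).$$

**Algorithm 2.** The input is $(\alpha,\mu)$ and a bandwidth $h\le1$.

1. Form three groups of $n'=\lfloor n/3\rfloor$ subjects. Treat group 1 at baseline, never treat group 2, and apply steps 1 and 2 of Algorithm 1 to group 3.
2. Compute
$$\hat g_1(s)=\frac1{n'p}\sum_{\text{group }1}Y_1K_h(S_1-s),$$
$$\hat g_0(s)=\frac1{n'p}\Big\{\sum_{\text{group }2}Y_0K_h(W-s)+\sum_{\text{group }3}\xi\,\phi_s(W,S^{(\rho)})\Big\}.$$
3. Truncate $\hat g_1$ to $[0,\Lambda]$ and $\hat g_0$ to $[1/\Lambda,\Lambda]$, and return their ratio.

Group 2 imputes the biomarkers of untreated cases by $W$. Crossover is used only to correct the imputation error.

**Theorem 5 (Minimax rate for the efficacy curve).** *Let $n\ge3$, $p\le1/4$ and $\Lambda\ge2\cdot5^d$. Define*
$$r_n\equiv1\wedge\inf_{0<h\le1}\Big\{h^\beta+\frac1{\sqrt{nph^d}}+\Big(1\wedge\frac\sigma h\Big)\frac{\Delta(nh^d)}p\Big\}.$$
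*Then $c\,r_n\le R_n^c\le C\,r_n$ for positive constants that depend only on $(\beta,d,\Lambda)$. Algorithm 2 attains the upper bound.*

The first two terms are the usual bias and standard error of a density estimate based on $np$ cases. The third is the cost of never observing the biomarkers of untreated cases. It is the product of a factor for how well the biomarker can be predicted and a factor for how well the endpoint can be anticipated.

**Corollary 6.** *Suppose in addition that the endpoint is standard, that $\kappa=0$, and that $H$ contains no covariates. With $n_c\equiv bnp^2$,*
$$R_n^c\asymp1\wedge\Big[(np)^{-\frac\beta{2\beta+d}}+\min\Big\{\sigma^{\frac\beta{\beta+1}},\ \Big(\frac{\sigma^2}{n_c}\Big)^{\frac\beta{2\beta+d+2}},\ n_c^{-\frac\beta{2\beta+d}}\Big\}\Big].$$

This gives a nonparametric comparison of Follmann's two proposals.

| Range of $n_c$ | Term attaining the minimum | Consequence for the rate |
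|---|---|---|
| $n_c\le\sigma^{-d/(\beta+1)}$ | first | Crossover adds nothing to the predictor. |
| $\sigma^{-d/(\beta+1)}\ll n_c\ll\sigma^{-(2\beta+d)}$ | second | Using both makes the minimum smaller than using either alone. |
| $n_c\ge\sigma^{-(2\beta+d)}$ | third | The predictor adds nothing to crossover. |

By contrast, under the conditions of part 3 of Corollary 4, Theorem 5 gives $R_n^c\le C(np\lambda)^{-\beta/(2\beta+d)}$ with no useful predictor of the biomarker.

### 5.2 Conditions for Estimation of the Efficacy Curve

Let $\|\cdot\|$ be the maximum norm, and let $F_t$ be the conditional law of $S^{(t)}$ given $(W,H)$.

**(A2)** $\int\|x-W\|^2F_t(dx)\le\sigma^2$ whenever $t<T$.

**(A3)** $\int(1+\|x-W\|/\sigma)\,|F_{t+1}-F_t|(dx)\le\kappa_t$ whenever $t+1<T$.

**(A4)** On $[-1,2]^d$, the functions $g_0$ and $g_1$ exist and have $\beta$-Hölder norm at most $\Lambda$, and $g_0\ge1/\Lambda$.

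**Condition (A2)** bounds the size of the prediction error. It does not assume that $W$ is unrelated to risk given the biomarker, or the reverse.

**Condition (A3)** is the analogue of (A1). When $\kappa=0$, it says that the law of the biomarker does not depend on the time of treatment.

**Condition (A4)** is the only smoothness condition. The Hölder norm bounds the derivatives of order less than $\beta$, including the function itself, and the Hölder constants of the highest of them. No regression on $W$ or $H$ needs to be smooth or estimable.

## 6 Numerical Illustration

The table evaluates Corollary 4 for $n=30{,}000$, $p=0.01$, $\kappa=0$ and $b=1$. A balanced trial of this size expects 150 placebo cases. The entries are worst-case root mean squared errors for $\theta/p$.

| Setting | Error |
|---|---|
| No data | $0.5$ |
| No covariates, closeout | at most $0.378$ |
| No covariates, any design | at least $0.267$ |
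| Covariates that never raise risk above 3%, any design | at least $0.125$ |
| Constant $H_0$, all cases warned with $\lambda=1/3$, any closeout design | at least $0.267$ |
| The same setting, $\tau$-design | at most $0.099$ |
| Biomarker observed on 150 placebo cases | $0.038$ |

## 7 Discussion

The information available from crossover is governed by how well the endpoint can be anticipated in untreated subjects. That can be assessed from a natural history cohort before any assay is run. For a rare endpoint that cannot be anticipated, our bounds favor investing in a predictor of the biomarker over changing the crossover schedule.

The results have three main limitations. First, subjects are independent, so transmission within rings or households is not covered. Second, the biomarker is measured immediately. If it takes weeks to develop, a warning must come correspondingly earlier, and we have not characterized the best design under such a delay. Third, the constants in Theorem 5 are not sharp, and tuning Algorithm 2 uses $\beta$, $\Lambda$ and $\sigma$.

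A warning such as an exposure may itself alter the biomarker. The proofs of Theorems 1 and 5 allow $\kappa_t$ to be a known function of $H$, provided that $\kappa_0+\dots+\kappa_{\ell-1}\le\kappa$, so this concern can be built into $L$.

# Appendix

## A Proofs of Results for a Discrete Biomarker

### A.1 Minimax error

Both minimax lower bounds rest on two lemmas, which are proved after Theorem 1. The first constructs one perturbation that is hard to detect under every schedule.

**Lemma A.1.** *For each $\varepsilon\ge0$ there are functions $G_t(H)$, with $G_t=0$ for $t\ge T$ and $|G_t-G_{t+1}|\le c_t$, such that*
$$V\equiv E[Y_0G_0]\ge\inf_\alpha\{L(\alpha)+\varepsilon N(\alpha)\}$$
*and, writing $M_t\equiv E[G_t\mid H_t]$,*
$$E\sum_t\mu_tM_t^2\le\varepsilon^2\quad\text{for every schedule }\mu.$$
*In particular, $|G_t|\le1+\kappa$.*

The second reduces adaptive designs to schedules. Call the data revealed by a treatment its *reading*. Let $\rho_i$ be the visit at which subject $i$ is treated, with $\rho_i=\infty$ if there is none. In the discrete case, take $W$ to be constant.

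**Lemma A.2.** *Fix a design and a family of laws in the model. Suppose that these laws share the distribution of $(W,H)$, and that $W$ is independent of $H$.*

1. *Given the preceding trial record, a reading taken from subject $i$ at visit $t$ has its conditional law given $(W_i,H_{i,t})$. The likelihood of the record is proportional to the product of these conditional densities.*
2. *For each law in the family there is a schedule $\mu$ such that, for all nonnegative adapted $x$,*
$$E\sum_{i:\rho_i<\infty}x_{\rho_i}(H_{i,\rho_i})=n\,E\sum_t\mu_tx_t.$$

**Proof of Theorem 1.**

*Upper bound.* Under Algorithm 1, $P(\rho=t\mid H)=\mu_t$, and $\rho$ is independent of the biomarkers given $H$. With $G_t$ as in Section 3.1, it follows that $E\hat\theta=p/2+E\sum_ta_tG_t/2$. By (1), the absolute bias is at most $L(\alpha)/2$. Since $E\xi^2=Q(\alpha,\mu)$, the variance is at most $Q(\alpha,\mu)/(4n)$. Taking the infimum over $(\alpha,\mu)$ gives the upper bound.

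*Choice of submodel.* Let $r=\inf_\alpha\max\{L(\alpha),N(\alpha)/\sqrt n\}$. We may assume that $r>0$. Both $L$ and $N$ are convex, the latter by the proof of Lemma A.1. Hence
$$\{(u,v):u\ge L(\alpha),\ v\ge N(\alpha)/\sqrt n\ \text{ for some }\alpha\}$$
is convex, and it is disjoint from $(-\infty,r)^2$. Separating these sets gives $w\in[0,1]$ such that
$$(1-w)L(\alpha)+wN(\alpha)/\sqrt n\ge r\quad\text{for all }\alpha.$$
Taking $\alpha=0$ shows that $w<1$. Apply Lemma A.1 with $\varepsilon=w/\{(1-w)\sqrt n\}$. Then
$$V\ge r/(1-w)=r(1+\sqrt n\,\varepsilon).\tag{2}$$

For $x\in(-1,1)$, define a law as follows. Let $H\sim P_H$ and $Y_1=0$. Given $H$, let the $S^{(t)}$ be independent, each equal to $s_1^\star$ with probability $\{1+xG_t/(1+\kappa)\}/2$ and to one other fixed value otherwise. This law belongs to $\mathcal M$, and
$$\theta=\frac p2+\frac{xV}{2(1+\kappa)}.\tag{3}$$

*Information.* Fix any design. Code each reading as $\chi_i=\pm1$, and let $m_i=M_{\rho_i}(H_{i,\rho_i})/(1+\kappa)$. By Lemma A.2, the likelihood ratio with respect to $x=0$ is the polynomial
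$$\mathcal L_x=\prod_{i:\rho_i<\infty}(1+x\chi_im_i).$$
The score $s_x=\partial_x\log\mathcal L_x$ is a sum of martingale differences. Their conditional variances are $m_i^2/(1-x^2m_i^2)\le m_i^2/(1-x^2)$. By the two lemmas, for any $I>n\varepsilon^2$,
$$E_xs_x=0,\qquad E_xs_x^2\le I/(1-x^2).$$

*Bayes risk.* Let $\nu=\sqrt I$, and give $x$ the prior density proportional to $(1-x^2)^{\nu/2-1}$. Then $Ex^2=1/(\nu+1)$ and $E(1-x^2)=\nu/(\nu+1)$. Set $\Xi=(1-x^2)s_x-\nu x$, so that
$$\partial_x\{(1-x^2)^{\nu/2}\mathcal L_x\}=(1-x^2)^{\nu/2-1}\mathcal L_x\,\Xi.$$
Let $\hat x$ be any estimator, which we may truncate to $[-1,1]$. Integration by parts in $x$ has no boundary terms, and gives
$$E[(\hat x-x)\Xi]=E(1-x^2)=\frac\nu{\nu+1}.$$
Moreover,
$$E\Xi^2\le I\,E(1-x^2)+\nu^2Ex^2=\nu^2.$$
By Cauchy–Schwarz, $E(\hat x-x)^2\ge(1+\nu)^{-2}$. Letting $I\downarrow n\varepsilon^2$ and using (2) and (3),
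$$R_n\ge\frac V{2(1+\kappa)(1+\sqrt n\,\varepsilon)}\ge\frac r{2(1+\kappa)}.$$
The last claim of the theorem follows from $\Delta(n)\le\sqrt2\,r$. ∎

**Proof of Lemma A.1.** Extend $L$ and $N$ to all bounded real adapted processes. Truncation to $[0,1]$ increases neither, so $V^*\equiv\inf(L+\varepsilon N)$ is unchanged.

The function $N$ is finite, because $\mu_t=b1\{t<T\}/(\ell+1)$ is a schedule. Since $Q$ is jointly convex and the schedules form a convex set, $N^2$ is convex. As $N$ is also absolutely homogeneous, it is a seminorm.

Let $\mathcal E$ be the set of vectors $(e_0,\dots,e_\ell)$ of functions of $H$ with $|e_t|\le c_t$. It is convex and weakly compact in $L^2(P_H)^{\ell+1}$. Define
$$\Phi(e,\alpha)=E\sum_te_t(Y_0-\alpha_t)+\varepsilon N(\alpha),$$
so that $\max_e\Phi(e,\alpha)=L(\alpha)+\varepsilon N(\alpha)$.

We use the minimax theorem of Fan (1953). It states that $\max_e\inf_\alpha\Phi=\inf_\alpha\max_e\Phi$ when $\Phi$ is concave and upper semicontinuous in $e$ on a compact convex Hausdorff set, and convex in $\alpha$ on a convex set. These conditions hold here, so some $e\in\mathcal E$ satisfies $\Phi(e,\alpha)\ge V^*$ for all $\alpha$.

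Set $G_t=\sum_{u\ge t}e_u$. By (1), and because $a$ is adapted,
$$E[Y_0G_0]-E\sum_ta_tM_t+\varepsilon N(\alpha)\ge V^*\quad\text{for all }\alpha.$$
Taking $\alpha=0$ gives the first claim.

Replacing $\alpha$ by large positive multiples of itself gives $E\sum_ta_tM_t\le\varepsilon N(\alpha)$. Given a schedule $\mu$, choose the process with increments $a_t=\mu_tM_t$, and let $z=E\sum_t\mu_tM_t^2$. Then $N(\alpha)^2\le Q(\alpha,\mu)=z$. Hence $z\le\varepsilon\sqrt z$, which is the second claim. ∎

**Proof of Lemma A.2.** A trial has at most $n(\ell+1)$ steps. Each choice is a function of the record so far, which includes the seed, and each step reveals a function of one subject's data. By induction, the open subjects are conditionally independent given the record, and each has its law given its own revealed $(W_i,H_{i,t})$. The seed, the baseline data and the waiting steps have the same conditional laws throughout the family. This proves part 1.

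The event $\{\rho_i=t\}$ is determined by $H_{i,t}$ together with $W_i$, the seed and the full data of the other subjects. The last three are jointly independent of $H_i$. Hence $P(\rho_i=t\mid H_i)$ is a function $\mu_{i,t}$ of $H_{i,t}$ alone. These functions vanish for $t\ge T_i$ and sum over $t$ to at most one. Their average over $i$ satisfies the budget constraint because the design does. This average is the schedule in part 2. ∎

### A.2 Form of the design

We repeatedly use the following consequence of Cauchy–Schwarz and $\sum_t\mu_t\le1$:
$$N(\alpha)^2\ge E\Big(\sum_t|a_t|\Big)^2.\tag{4}$$

**Proof of Theorem 2.**

*Part 1.* For a schedule $\mu$, let $\pi_t=1-\sum_{u<t}\mu_u$. Both $\pi_t$ and $\pi_{t+1}$ are functions of $H_t$, and $\pi_t=\mu_t+\pi_{t+1}$. By Cauchy–Schwarz,
$$\frac{Z_t^2}{\pi_t}\le\frac{a_t^2}{\mu_t}+\frac{E[Z_{t+1}^2\mid H_t]}{\pi_{t+1}}.$$
Taking expectations and iterating gives $EZ_0^2\le Q(\alpha,\mu)$.

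Equality holds at each step for the recursive choice $\mu_t^*=\pi_t|a_t|/Z_t$. No division by zero causes trouble, since under this choice $\pi_t=0$ implies $Z_t=0$ almost surely. This proves the claim for $b=1$.

For general $b$, Cauchy–Schwarz gives $D^2\le b\,Q(\alpha,\mu)$ for every schedule. For the upper bound, take $\mu_0=\mu_0^*$ and $\mu_t=\min\{\mu_t^*,b|a_t|/D\}$ for $t\ge1$.

*Part 2.* Let $\bar\alpha_0=1\{\alpha_0\ge1/2\}$. For $t\ge1$, set $\bar\alpha_t=1$ if $\alpha_t\ge3/4$, set $\bar\alpha_t=0$ if $\alpha_t\le1/4$, and otherwise set $\bar\alpha_t=\bar\alpha_{t-1}$. Then $|\bar\alpha_t-y|\le4|\alpha_t-y|$ for $y\in\{0,1\}$, which gives the bound on $L$.

Fix a schedule $\mu$ and put $\bar\mu_0=\mu_0$. Suppose that $\bar\alpha$ switches at a time $1\le t<T$. Let $t'$ be the time of its previous switch, or $0$ if there was none, and put $\bar\mu_t=\sum_{t'<u\le t}\mu_u$. At all other times put $\bar\mu_t=0$. Then $\bar\mu$ is a schedule. At each such switch $|\alpha_t-\alpha_{t'}|\ge1/4$, so Cauchy–Schwarz gives
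$$1/\bar\mu_t\le16\sum_{t'<u\le t}a_u^2/\mu_u.$$
Also $\bar\alpha_0^2\le4a_0^2$. The intervals $(t',t]$ are disjoint, so $Q(\bar\alpha,\bar\mu)\le16\,Q(\alpha,\mu)$.

*Part 3.* Given $\tau$, take $\alpha_t=1\{\tau\le t<\ell\}$, with $\mu_t=1/2$ at each of its at most two switches. Then $L=\operatorname{miss}(\tau)$ and $Q\le4q(\tau)$, which gives the first inequality.

Given $\alpha$, let $\tau$ be the first $t<\min(T,\ell)$ with $\alpha_t\ge1/2$, or $\infty$ if there is none. A missed case has $\alpha_{T-1}<1/2$, so $\operatorname{miss}(\tau)\le2L(\alpha)$. On $\{\tau<T\}$ we have $\sum_t|a_t|\ge1/2$, so $q(\tau)\le4N(\alpha)^2$ by (4). ∎

**Proof of Proposition 3.** Let $f_j=\operatorname{miss}(\tau_j)+\sqrt{q(\tau_j)/m}$, let $\hat f_j$ be its empirical version, and let $\hat\jmath$ be the selected index. Apply (1) with $G_t=P(S^{(t)}=s_1^\star\mid H)$. It shows that the root mean squared error given the first stage is at most $2f_{\hat\jmath}$.

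Let $X$ be the largest value of $(\pi-2\hat\pi)^+$ over the $2J$ probabilities $\pi$ involved, where $\hat\pi$ is the empirical frequency. The Chernoff bound $P(\hat\pi<\pi/2)\le e^{-m\pi/8}$ gives $P(X>x/m)\le2Je^{-x/8}$. Thus $(EX^2)^{1/2}\le C\log(2J)/m$. For every $j$,
$$f_{\hat\jmath}\le2\hat f_{\hat\jmath}+X+\sqrt{X/m}\le2\hat f_j+2X+1/m.$$
Finally, $(E\hat f_j^2)^{1/2}\le f_j+1/m$, because $E\hat\pi^2\le(\pi+1/m)^2$. ∎

### A.3 Rare endpoints

**Proof of Corollary 4.** For an alarm $\alpha$, write $r=\max\{L,N/\sqrt n\}$. In parts 1, 2 and 4 we bound $r$ below and apply Theorem 1.

*Part 1.* For $t<\ell$, the value of $\alpha_t$ is constant on $\{t<T\}$. Let $x$ be the largest of these constants, and let $z=E[\alpha_\ell\mid Y_0=0]$. Then
$$L\ge p(1-x)+(1-p)z.\tag{5}$$
On $\{Y_0=0\}$ we have $\sum_t|a_t|\ge2x-\alpha_\ell$. By (4) and Jensen's inequality, $N\ge\sqrt{1-p}\,(2x-z)$. Since $1-p\ge p/2$,
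$$p\le L+\frac p2(2x-z)\le r\Big\{1+\sqrt{\frac{np^2}{4(1-p)}}\Big\}.$$

*Part 2.* Let $M_t=P(Y_0=1\mid H_t)$. For every schedule,
$$E\sum_t\mu_tM_t^2\le\lambda\,E\sum_t\mu_tY_0\le\lambda p.$$
By Cauchy–Schwarz,
$$p-L\le E[Y_0\alpha_{T-1}]=E\sum_ta_tM_t\le N\sqrt{\lambda p}.$$
Hence $p\le r(1+\sqrt{np\lambda})$.

*Part 3.* Use the $\tau$-design with $\alpha_t=x1\{\tau\le t<\ell\}$. Then $L=p(1-x)$ and $Q\le4x^2p/\lambda$. Minimizing the resulting bound on $(L^2+Q/n)/4$ over $x\in[0,1]$ gives $p^2/(4+np\lambda)$.

*Part 4.* For $t<\min(T,\ell)$,
$$E\big[c_t|\alpha_t-Y_0|\,\big|\,H_t\big]\ge(1-\alpha_t)P(T=t+1\mid H_t)+\alpha_t\kappa_tP(Y_0=0\mid H_t).$$
The right side is at least $P(T=t+1\mid H_t)$. Summing and taking expectations gives $r\ge L\ge p$. ∎

## B Proofs of Results for a Continuous Biomarker

In this appendix, $c$ and $C$ denote positive constants that depend only on $(\beta,d,\Lambda)$. Write $\eta=1\wedge\sigma/h$ and
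$$\mathcal V(h)=(nph^d)^{-1/2}+\eta\,\Delta(nh^d)/p.$$
The function $\mathcal V$ is nonincreasing.

**Proof of Theorem 5, upper bound.** The kernel is Lipschitz with compact support, and $1\wedge z/h\le\eta(1+z/\sigma)$ for $z\ge0$. With $z=\|x-w\|$, it follows that
$$\int|\phi_s(w,x)|\,ds\le C\eta\Big(1+\frac z\sigma\Big),\qquad\int\phi_s(w,x)^2\,ds\le\frac{C\eta^2}{h^d}\Big(1+\frac z\sigma\Big)^2.\tag{6}$$

Let $G_t(s)=\int\phi_s(W,x)F_t(dx)$ for $t<T$, and let $G_T(s)=0$. By (6),
$$\int|G_t(s)-G_{t+1}(s)|\,ds\le C\eta\,c_t,$$
where we use (A3) for $t<T-1$ and (A2) for $t=T-1$.

Consider the estimates before truncation. For $s\in[0,1]^d$,
$$p\,E\hat g_0(s)-E[Y_0K_h(S_1-s)]=E\Big[\sum_ta_tG_t(s)-Y_0G_0(s)\Big].$$
By (1), the integral of the absolute value of this expression is at most $C\eta L(\alpha)$. By (A4) and Taylor's theorem, for $y=0,1$,
$$\big|p^{-1}E[Y_yK_h(S_1-s)]-g_y(s)\big|\le Ch^\beta.$$

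The groups are independent, and $(\xi,\rho)$ is independent of the biomarkers given $(W,H)$. By (6), (A2) and (A4),
$$\int_{[0,1]^d}\{\operatorname{Var}\hat g_0(s)+\operatorname{Var}\hat g_1(s)\}\,ds\le C\,\frac{p+\eta^2Q(\alpha,\mu)}{np^2h^d}.$$

Truncation does not increase either error, and the ratio is Lipschitz on $[0,\Lambda]\times[1/\Lambda,\Lambda]$. The risk is therefore at most
$$C\Big[h^\beta+\frac1{\sqrt{nph^d}}+\frac\eta p\Big\{L(\alpha)+\sqrt{\frac{Q(\alpha,\mu)}{nh^d}}\Big\}\Big].$$
It is also at most $\Lambda^2$. Optimizing over $(\alpha,\mu,h)$ gives $R_n^c\le Cr_n$. ∎

**Proof of Theorem 5, lower bound.** It suffices to show that
$$R_n^c\ge c\min\{h^\beta,\mathcal V(h)\}\quad\text{for all }0<h\le1/4.\tag{7}$$
Indeed, let $h_1=(r_n/2)^{1/\beta}$. The definition of $r_n$ gives $\mathcal V(h_1)\ge r_n/2$, so (7) at $h=h_1/4$ gives $R_n^c\ge c\,r_n$. We prove (7) by Assouad's method (see Tsybakov, 2009).

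*Step 1: perturbations that preserve the law of $(W,H)$.* Place $J=\lfloor1/(4h)\rfloor^d\ge(8h)^{-d}$ disjoint open cubes of side $4h$ in $[0,1]^d$, with centers $x_j$. Fix a smooth nonzero function $B$ with values in $[0,1]$ and support in $(-1,1)^d$, and let $B_j(s)=B\{(s-x_j)/h\}$. Let $U$ be uniform on $[-1,1]^d$, and let $\nu_w$ be the law of $w+\sigma U$.

We construct functions $u_j(w,s)$ with disjoint supports such that $|u_j|\le1$ and $\int u_j(w,s)\nu_w(ds)=0$ for every $w$. In addition, $m_j(s)\equiv E\,u_j(s-\sigma U,s)$ will be smooth and supported in cube $j$, and will satisfy
$$|\partial^km_j|\le C_k\,\eta\,h^{-|k|}\ \text{ for each multi-index }k,\qquad\int|m_j|\ge c\,\eta\,h^d.\tag{8}$$

If $h\ge\sigma$, let $u_j(w,s)=B_j(w)\operatorname{sign}(s-w)_1$, where the subscript denotes the first coordinate. Then
$$m_j(s)=E\big[\{B_j(s-\sigma U)-B_j(s)\}\operatorname{sign}U_1\big],$$
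and the mean value theorem gives the derivative bounds. A change of variables gives
$$\int m_j(s)\,(s-x_j)_1\,ds=\frac\sigma2\,h^d\int B.$$
Since $|(s-x_j)_1|\le2h$ on the cube, the integral bound in (8) follows.

If $h<\sigma$, fix a smooth nonzero $\tilde B$ supported in $[-1/2,1/2]^d$, with $|\tilde B|\le1$ and $\int\tilde B=0$. Let
$$u_j(w,s)=\tilde B\{(s-x_j)/h\}\,1\{\|w-x_j\|\le\sigma/2\}.$$
Whenever both factors are nonzero, $\|s-w\|\le\sigma$. Hence $\int u_j\,d\nu_w=0$ and $m_j(s)=2^{-d}\tilde B\{(s-x_j)/h\}$, which satisfies (8).

*Step 2: a family of laws.* Take $G_t$, $M_t$ and $V$ from Lemma A.1 with $\varepsilon^2=1/(nh^d)$. Then $|G_t|\le2$ and $\Delta(nh^d)\le V\le2p$. For a small constant $c_0\le1/4$, consider each of the two choices
$$\text{(i)}\quad\gamma=0,\qquad\delta=c_0\min\{h^\beta,(nph^d)^{-1/2}\};$$
$$\text{(ii)}\quad\delta=0,\qquad\gamma=c_0\min\{1,\,ph^\beta/(\eta V)\}.$$
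In both cases the amplitude $\zeta\equiv\delta+\gamma\eta V/p$ is at most $c_0h^\beta$.

For $\omega\in\{\pm1\}^J$, let $H\sim P_H$, and let $W$ be independent of $H$ and uniform on $[-2,3]^d$. Given $(W,H)$, let the readings at different visits be independent, with
$$F_t(ds)=\Big\{1+\gamma G_t\sum_j\omega_ju_j(W,s)\Big\}\nu_W(ds),$$
$$P(Y_1=1,S_1\in ds\mid W,H)=p\Big\{1+\delta\sum_j\omega_jB_j(s)\Big\}\nu_W(ds).$$
The first density integrates to one and is at least $1/2$. The second lies in $[p/2,3/8]$. These formulas therefore define a law.

Conditions (A2) and (A3) hold because $\|S^{(t)}-W\|\le\sigma$ and $2\gamma|G_t-G_{t+1}|\le\kappa_t$ for $t+1<T$. On $[-1,2]^d$,
$$g_1=5^{-d}\Big(1+\delta\sum_j\omega_jB_j\Big),\qquad g_0=5^{-d}\Big(1+\frac{\gamma V}p\sum_j\omega_jm_j\Big).$$
We have $g_0\ge5^{-d}/2\ge1/\Lambda$. By (8) and $\zeta\le c_0h^\beta$, both Hölder norms are at most $\Lambda$ when $c_0$ is small. Thus every one of these laws is in $\mathcal M^c$.

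On cube $j$, the curve $\mathrm{RR}$ depends only on $\omega_j$. By (8), its two versions are at $L^1$ distance at least $c\zeta h^d$.

*Step 3: information under an arbitrary design.* Let $\omega^j$ be $\omega$ with coordinate $j$ reversed. Given $(W,H_t)$, the reading at visit $t$ has the densities above with $M_t$ in place of $G_t$. We bound the Kullback–Leibler divergence between its laws under $\omega$ and $\omega^j$ by the chi-squared divergence.

For $t\ge1$, this gives the bound $8\gamma^2M_t^2\int u_j^2\,d\nu_W$. For $t=0$, the densities on $\{Y_1=1\}$ and $\{Y_1=0\}$ are at least $p/2$ and $1/8$, which gives the bound
$$\int\big\{8p\delta^2B_j^2+64(\gamma^2M_0^2u_j^2+p^2\delta^2B_j^2)\big\}\,d\nu_W.$$
The supports are disjoint, so in either case the sum over $j$ is at most $64(\gamma^2M_t^2+p\delta^2)$.

Let $\mathbb P_\omega$ be the law of the trial record. The chain rule and Lemmas A.1 and A.2 give, for every $\omega$,
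$$\sum_j\operatorname{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})\le64n(\gamma^2\varepsilon^2+p\delta^2)\le64c_0^2h^{-d}\le J/2$$
when $c_0$ is small. By the inequalities of Pinsker and Jensen, the total variation distance $\operatorname{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$ averages at most $1/2$ over $(\omega,j)$.

*Step 4: conclusion.* For any estimator, the expected losses on cube $j$ under $\omega$ and $\omega^j$ sum to at least
$$c\,\zeta h^d\{1-\operatorname{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\}.$$
Averaging over $\omega$ and summing over $j$ gives $R_n^c\ge c\zeta$.

Choice (i) yields $R_n^c\ge c\min\{h^\beta,(nph^d)^{-1/2}\}$. Choice (ii) yields $R_n^c\ge c\min\{h^\beta,\eta\Delta(nh^d)/p\}$. Together these give (7). ∎

**Proof of Corollary 6.** We first show that, with universal constants,
$$\Delta(m)\asymp\min\{p,(bm)^{-1/2}\}.$$
The alarm $\alpha=0$ gives $\Delta(m)\le p$. The closeout alarm, with $\mu_0=1/2$ and $\mu_\ell=(b/2)1\{\ell<T\}$, has $L=0$ and $Q\le4/b$.

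Conversely, take $x$ and $z$ as in (5). If $x-z<1/2$, then (5) gives $L\ge p/2$. Otherwise $D\ge(1-p)/2$, and part 1 of Theorem 2 gives $N\ge1/(4\sqrt b)$.

The third term in the definition of $r_n$ is therefore of the order of
$$\min\Big\{1,\ \frac\sigma h,\ \frac\sigma{h\sqrt{n_ch^d}},\ \frac1{\sqrt{n_ch^d}}\Big\}.$$
Balancing $h^\beta$ against each of the last three expressions gives the three terms in the stated minimum. Balancing $h^\beta$ against $(nph^d)^{-1/2}$ gives $(np)^{-\beta/(2\beta+d)}$. All the error terms are nonincreasing in $h$, so the larger of the two balancing bandwidths is optimal up to a constant. If that bandwidth exceeds one, then $r_n\asymp1$. ∎
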